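\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\bracket}[3]{\langle #1|#2|#3\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{dfn}{Definition}

\begin{document}

\title{Optimal quantum Monte Carlo estimation\\ from many separate samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
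Multiple-stage Monte Carlo methods compute a sum or a product of the expected outputs of $\ell$ different subroutines. We determine, up to constant factors, how many uses of these subroutines a quantum computer needs when each is supplied as a separate black box together with its inverse. Let $\epsilon$ be at most a small constant. If each output has variance at most 1, estimating the sum up to additive error $\epsilon$ takes $\Theta(\ell^{5/4}/\epsilon)$ uses. If the outputs are non-negative and have relative variance at most $B\ge1$, estimating the product up to relative error $\epsilon$ takes $\Theta(\sqrt{B}\,\ell^{5/4}/\epsilon)$ uses. The exponent of $\ell$ was 2 in Montanaro's quantum Monte Carlo algorithm and $3/2$ in the best subsequent work known to us. For sums, we also find the optimal total cost when the subroutines have unequal variances and costs. Outputs in $[0,1]$ behave differently: with $k$ uses of each subroutine, the optimal error in the sum is $\Theta(\ell^{1/(k+1)}/k)$.
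\end{abstract}

\section{Introduction}

Many Monte Carlo computations involve more than one expectation. Stratified and multilevel methods add up the means $\mu_1,\dots,\mu_\ell$ of several randomised algorithms $\A_1,\dots,\A_\ell$, which we call \emph{samplers}~\cite{neyman,giles}. Algorithms for approximate counting multiply them~\cite{df}. If each sampler has variance at most 1, averaging $O(\ell/\epsilon^2)$ outputs of each gives the sum up to error $\epsilon$, at a total cost of $O(\ell^2/\epsilon^2)$. Dyer and Frieze~\cite{df} proved the same bound for the product, with relative variance and relative error.

Montanaro~\cite{montanaro} showed that a quantum computer can estimate one mean of bounded variance almost quadratically faster than a classical one. Applying this to each factor, he obtained an algorithm for the product which uses the samplers $\widetilde O(\ell^2/\epsilon)$ times, where $\widetilde O$ suppresses logarithmic factors. This is the core of his algorithm for partition functions. The dependence on $\epsilon$ is essentially optimal, but the dependence on $\ell$ is the classical one. Cornelissen and Hamoudi~\cite{ch} later reduced the bound to $\widetilde O(\ell^{3/2}/\epsilon)$. A fully quadratic speedup would give $O(\ell/\epsilon)$.

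Here we prove that the correct bound is $\Theta(\ell^{5/4}/\epsilon)$. More generally, suppose that $\A_i$ has variance at most $\sigma_i^2$ and that each use of $\A_i$ or $\A_i^{-1}$ costs $c_i$. Write
\[ N_p := \Big(\sum_{i=1}^\ell (c_i\sigma_i)^p\Big)^{1/p}. \]
Our results are as follows. All the implied constants are universal.
\begin{itemize}
\item {\bf Sums.} For $\epsilon\le\min_i\sigma_i/30$, the optimal cost of estimating $\sum_i\mu_i$ up to additive error $\epsilon$ is $\Theta(N_{4/5}/\epsilon)$ (Theorems~\ref{thm:sum} and~\ref{thm:lower}; see Table~\ref{tab:costs}).
\item {\bf Products.} For non-negative outputs with relative variance at most $B\ge1$, and $\epsilon\le1/100$, estimating $\prod_i\mu_i$ up to relative error $\epsilon$ takes $\Theta(\sqrt B\,\ell^{5/4}/\epsilon)$ uses (Theorem~\ref{thm:product} and Corollary~\ref{cor:product}).
\item {\bf Bounded outputs.} If the outputs lie in $[0,1]$ and each sampler may be used $k\ge1$ times, the optimal error in $\sum_i\mu_i$ is $\Theta(\ell^{1/(k+1)}/k)$ (Theorems~\ref{thm:bounded} and~\ref{thm:boundedlower}).
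\end{itemize}
By the last result, two uses of each bounded sampler already reduce the classical error $\ell^{1/2}$ to $\ell^{1/3}$, and constant error takes $\Theta(\log\ell/\log\log\ell)$ uses of each. For one sampler, bounded outputs and bounded variance have the same quantum complexity~\cite{ko}. For many samplers they are polynomially separated.

Three points delimit these results. First, we count only uses of the samplers, and not other gates. Second, the samplers are separate black boxes, as when they are unrelated circuits or run on different machines. Controlled uses are allowed, but a circuit pays for every sampler that it contains. If $\sum_i\proj{i}\otimes\A_i$ were instead available at unit cost, then for unit variances one could centre the samplers and apply~\cite{ko} to their mixture, at cost $O(\ell/\epsilon)$. Third, the lower bound for products concerns methods which, like those of~\cite{df} and~\cite[Section 3.1]{montanaro}, rely only on the relative variance of each factor. It is not a lower bound for partition functions, whose stages are related to one another.

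\begin{table}[t]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Method & Cost & $c_i=\sigma_i=1$\\
\hline
Classical sampling~\cite{neyman,giles} & $O((\sum_i\sigma_i\sqrt{c_i})^2/\epsilon^2)$ & $O(\ell^2/\epsilon^2)$\\
Quantum estimates whose errors add~\cite{montanaro} & $\widetilde O(N_{1/2}/\epsilon)$ & $\widetilde O(\ell^2/\epsilon)$\\
Quantum estimates whose variances add~\cite{ch} & $\widetilde O(N_{2/3}/\epsilon)$ & $\widetilde O(\ell^{3/2}/\epsilon)$\\
This work & $\Theta(N_{4/5}/\epsilon)$ & $\Theta(\ell^{5/4}/\epsilon)$\\
\hline
\end{tabular}
\end{center}
\caption{The cost of estimating a sum of means. The second and third rows are obtained from the cited estimators by optimising the accuracy requested from each sampler.}
\label{tab:costs}
\end{table}

\subsection{Prior work}

The case $\ell=1$ is settled. Hamoudi and Magniez~\cite{hm} improved Montanaro's dependence on the relative variance from $B$ to $\sqrt B$. Kothari and O'Donnell~\cite{ko} removed all the logarithmic factors, matching the lower bound of Nayak and Wu~\cite{nw}. We use both their theorem and the unitary operator on which it is based.

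The closest work for general $\ell$ is that of Cornelissen and Hamoudi~\cite{ch}. They construct a nearly unbiased quantum mean estimator, so that each stage needs accuracy $\epsilon/\sqrt\ell$ rather than $\epsilon/\ell$. Recent algorithms for volumes and quantum partition functions build on this line of work~\cite{cag,wsfs}, and sums with unequal costs arise in quantum multilevel Monte Carlo~\cite{an}. Proposition~\ref{prop:restricted} shows that the exponent $3/2$ is optimal for any method which passes only classical information between samplers. We know of no earlier lower bound for these problems which is superlinear in $\ell$.

Adding unknown quantities in a common phase is an established idea. It underlies networked quantum sensing~\cite{pkd,qian}, where the error is usually studied for a fixed network as the sensing time grows. Gily\'en, Arunachalam and Wiebe~\cite{gaw} showed how to convert a probability into a phase. Oshio, Wada and Yamamoto~\cite{owy} use such a conversion to parallelise amplitude estimation, and a shared phase register also appears in Zhang's volume algorithm~\cite{zhang}. For outputs in $[0,1]$, the conversion of~\cite{gaw} already gives the sum with $\widetilde O(\ell/\epsilon)$ uses. Our contribution in that case is the exact exponent for every $k$, including the lower bound.

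\subsection{Techniques}

The exponent $5/4$ comes from rare events. Take $\epsilon$ to be constant. Suppose that a random half of the samplers always output 0, while the others output $\sqrt\ell$ with probability $1/\ell$ and 0 otherwise. To estimate the sum we must count the samplers of the second kind up to error about $\sqrt\ell$. An event of probability $1/\ell$ has an effect of order $k^2/\ell$ on an algorithm which uses the sampler $k$ times. If the effects of $\sqrt\ell$ samplers add up coherently, they become visible when $k\approx\ell^{1/4}$.

For the lower bound, the difficulty is that an algorithm may decide adaptively to use some samplers much more often than others. We control this by combining the polynomial method~\cite{beals} with a second moment argument, similar to one used by O'Donnell and Servedio for decision trees~\cite{os}. The lower bound for bounded outputs needs a different idea. A limit on the uses of each sampler forces a certain average of the estimator's characteristic function to satisfy the Cauchy--Riemann equation, and this is incompatible with high accuracy.

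The algorithm adds each mean to the phase of one register, and reads that register only at the end. In the setting above, each addition must have error $O(1/\ell)$ and take $O(\ell^{1/4})$ uses on average. We split each centred output into three parts. The central part is obtained from an exact identity for the resolvent of the Kothari--O'Donnell unitary, which avoids a decomposition into dyadic intervals and its logarithmic cost. Values up to about $\sqrt\ell$ are handled by a routine which attains the effect $k^2/\ell$ just described. Larger values are cut off at a random level and reweighted, as in the debiasing method of Rhee and Glynn~\cite{rg}. This randomness cannot be avoided: with a budget for each sampler fixed in advance, $\Omega(\ell^{3/2}/\epsilon)$ uses are needed.

\section{Algorithms}
\label{sec:algs}

As in~\cite{montanaro}, a sampler is a unitary operator $\A$ on finitely many qubits, together with a known real function $\phi$ on computational basis states. Its output $v(\A)$ is $\phi$ of the result of measuring $\A\ket0$. A \emph{use} is one application of $\A$ or $\A^{-1}$, possibly controlled. By deferring measurements, a procedure with finitely many possible outputs which uses one sampler at most $k$ times is itself a sampler, each use of which costs $O(k)$ uses of the original.

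An \emph{estimator} knows the functions $\phi_i$ and the positive parameters $c_i$, $\sigma_i$ or $B$. It may perform arbitrary quantum operations between uses. Its \emph{record} is the list of its classical random choices and measurement results. The record so far determines which sampler is used next, and the final record determines the answer. The estimator must succeed with probability at least $2/3$, and its cost is the largest total cost of any run. Taking the median of $O(\log1/\delta)$ runs reduces the failure probability to $\delta$. Together with Markov's inequality, this shows that expected cost would give the same complexity up to a constant factor.

We will need two known results.

\begin{thm}[Kothari and O'Donnell~\cite{ko}]
\label{thm:ko}
For any $n\ge1$, $O(n)$ uses of a sampler $\A$ suffice to estimate $\E[v(\A)]$ up to additive error $\sqrt{\Var(v(\A))}/n$ with probability at least $2/3$. The variance need not be known.
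\end{thm}

\begin{thm}[Matrix Fej\'er--Riesz theorem, see~\cite{dr}]
\label{thm:fr}
If a matrix trigonometric polynomial $\sum_{j=-k}^kG_je^{\ii j\omega}$ is positive semidefinite for all real $\omega$, then it equals $V(\omega)^\dag V(\omega)$ for some $V(\omega)=\sum_{j=0}^kV_je^{\ii j\omega}$.
\end{thm}

\subsection{Adding a mean to a phase}

\begin{dfn}
A \emph{kick} by $m\in\R$, with range $\tau$ and error $\delta$, is a procedure which does the following for any given finite set $\mathcal T\subset[0,\tau]$. It acts on a register with basis $\{\ket t:t\in\mathcal T\}$ as $\ket t\mapsto\ket t\ket{e_t}$, where the $\ket{e_t}$ are unit vectors in a fresh workspace and
\[ \big|\ip{e_{t'}}{e_t}-e^{\ii(t-t')m}\big|\le\delta\qquad\text{for all }t,t'\in\mathcal T. \]
\end{dfn}

The following properties are immediate. When kicks are applied in succession, their amounts add and their errors at most add. A kick by a known amount is free. The error can always be taken to be at most 2. A kick by $m$ is also a kick by $m'$, with additional error $\tau|m-m'|$. Finally, for $a\ne0$, relabelling the basis turns a kick by $m$ with range $\tau$ into a kick by $am$ with range $\tau/|a|$.

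\begin{lem}
\label{lem:read}
Given any upper bound on $|m|$, one kick by $m$ with range $\tau$ and error $\delta$ suffices to estimate $m$ up to $70/\tau$, except with probability $1/20+\sqrt\delta$.
\end{lem}

\begin{proof}
Apply the kick to the uniform superposition over $\mathcal T=\{\tau j/D:0\le j<D\}$. The resulting reduced state $\rho$ satisfies $\bracket\varphi\rho\varphi\ge1-\delta$, where $\ket\varphi=D^{-1/2}\sum_te^{\ii tm}\ket t$. So $\rho$ is within trace distance $\sqrt\delta$ of $\ket\varphi$. Measuring $\ket\varphi$ in the Fourier basis gives $\tau m/(2\pi)$ modulo $D$, up to error 11, with probability at least $19/20$~\cite[Theorem 11]{bhmt}. For large enough $D$ this determines $m$ up to $22\pi/\tau<70/\tau$.
\end{proof}

The next lemma reduces the construction of kicks to a question about polynomials. Its inductive step is a vector-valued form of the usual one in quantum signal processing~\cite{gslw}.

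\begin{lem}
\label{lem:gram}
Let $G(x)$ be a matrix indexed by $\mathcal T$ whose entries are polynomials of degree at most $k$. Suppose that $G(x)$ is positive semidefinite with unit diagonal for all $x\in[0,1]$. Given a sampler with outputs in $[0,1]$ and unknown mean $\mu$, $k$ uses suffice to perform a map $\ket t\mapsto\ket t\ket{e_t}$ with $\ip{e_{t'}}{e_t}=G_{t't}(\mu)$.
\end{lem}

\begin{proof}
Append a flag qubit which is 1 with probability equal to the output. We then have $\A\ket0=\cos\theta\ket{\psi_0}+\sin\theta\ket{\psi_1}$, where $\sin^2\theta=\mu$ and $\ket{\psi_b}$ has flag $b$. Put $\ket\perp=\A^{-1}(\sin\theta\ket{\psi_0}-\cos\theta\ket{\psi_1})$. The operators $\A$ and $\A^{-1}$ map between the orthonormal pairs $(\ket0,\ket\perp)$ and $(\ket{\psi_0},\ket{\psi_1})$, and both have the matrix
\[ \begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}. \]
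Write $(p,q)$ for the state in which ancilla vectors $p$ and $q$ accompany the two members of the current pair. The members of either pair are distinguished by a known projector, so we can apply any unitary to $q$ alone at no cost.

Call a pair of vector-valued functions $(p(\theta),q(\theta))$ \emph{$k$-admissible} if both are trigonometric polynomials with frequencies in $\{-k,-k+2,\dots,k\}$, $p$ is even, $q$ is odd, and $\|p\|^2+\|q\|^2\equiv1$. We claim that every such pair can be prepared with $k$ alternating uses of $\A$ and $\A^{-1}$. For $k=0$, $p$ is constant and $q=0$. For $k\ge1$, let $p_k$ and $q_k$ be the coefficients of $e^{\ii k\theta}$. The coefficient of $e^{2\ii k\theta}$ in $\|p\|^2+\|q\|^2$ is $\|p_k\|^2-\|q_k\|^2$, and it must vanish. After applying a fixed unitary to $q$, we may therefore assume that $q_k=-\ii p_k$. In the pair
\[ (p\cos\theta+q\sin\theta,\ p\sin\theta-q\cos\theta) \]
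the frequency $k+1$ then cancels, and by parity so does $-k-1$. This pair is $(k-1)$-admissible, and one more use turns it into $(p,q)$. This proves the claim.

By Theorem~\ref{thm:fr} with $\omega=2\theta$, we can write $G(\sin^2\theta)=V(\theta)^\dag V(\theta)$. After multiplication by $e^{-\ii k\theta}$, $V$ has frequencies in $\{-k,-k+2,\dots,k\}$. Let $P$ and $Q$ be its even and odd parts. As $G(\sin^2\theta)$ is even, it equals $P^\dag P+Q^\dag Q$. The columns of $P$ and $Q$ with index $t$ thus form a $k$-admissible pair, which we take as $\ket{e_t}$. Only the operations between the uses depend on $t$, and we control them on $\ket t$.
\end{proof}

\subsection{Estimating the sum with bounded output values}

\begin{lem}
\label{lem:bounded}
Let $\A$ have outputs in $[0,1]$, and let $\tau\le(k+1)/(4e)$. Then $k$ uses of $\A$ give a kick by $\E[v(\A)]$ with range $\tau$ and error $6(2e\tau/(k+1))^{k+1}$.
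\end{lem}

\begin{proof}
Let $E_{t't}=e^{\ii(t-t')x}$, which defines a positive semidefinite matrix, and let $G^0$ be its Taylor polynomial of degree $k$ in $x$. Both have unit diagonal. For $x\in[0,1]$,
\[ (E-G^0)_{t't}=\sum_{a+b>k}r_{ab}\,(t'/\tau)^a(t/\tau)^b,\qquad |r_{ab}|\le\frac{\tau^{a+b}}{a!\,b!}. \]
Put $d_a=\sum_{b:\,a+b>k}\tau^{a+b}/(a!\,b!)$ and
\[ \delta=\sum_{a\ge0}d_a=\sum_{j>k}\frac{(2\tau)^j}{j!}\le2\Big(\frac{2e\tau}{k+1}\Big)^{k+1}. \]
Define a matrix $F$, independent of $x$, by $F_{t't}=\sum_ad_a(tt'/\tau^2)^a$ for $t\ne t'$ and $F_{tt}=\delta$. For any vector $u$, writing $\zeta_a=\sum_tu_t(t/\tau)^a$ and using $2|\zeta_a\zeta_b|\le|\zeta_a|^2+|\zeta_b|^2$, we get
\[ u^\dag(E-G^0)u=\sum_{a+b>k}r_{ab}\overline{\zeta_a}\zeta_b\le\sum_ad_a|\zeta_a|^2\le u^\dag Fu. \]
Hence $G=(G^0+F)/(1+\delta)$ is positive semidefinite. It has unit diagonal and degree at most $k$, and each entry is within $3\delta$ of the corresponding entry of $E$. Now apply Lemma~\ref{lem:gram}.
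\end{proof}

\begin{thm}
\label{thm:bounded}
If $\A_1,\dots,\A_\ell$ have outputs in $[0,1]$, then $k\ge1$ uses of each suffice to estimate $\sum_i\mu_i$ up to additive error $O(\ell^{1/(k+1)}/k)$.
\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:bounded} to each sampler with $\tau=\frac{k+1}{4e}(600\ell)^{-1/(k+1)}$. Together these give a kick by $\sum_i\mu_i$ with error at most $1/100$, and Lemma~\ref{lem:read} applies.
\end{proof}

\subsection{Rare events and softly truncated outputs}

We need two further kicks for outputs of bounded variance. The first is for a non-negative output which can be large but has a small mean. It uses a form of linear amplitude amplification (cf.~\cite{lc,ch}) whose error vanishes to high order at mean zero.

For a positive integer $n$, define
\[ y_n(x)=\sin^2(n\arcsin\sqrt x),\qquad h(y)=n^2\sin^2\Big(\frac{\arcsin\sqrt y}{n}\Big)=\sum_{j\ge1}h_jy^j. \]
The function $y_n$ is a polynomial of degree $n$, and $0\le y_n(x)\le\min\{1,n^2x\}$ on $[0,1]$. The expansion $\cos(2a\arcsin\sqrt y)={}_2F_1(a,-a;1/2;y)$ gives $h_1=1$ and $h_{j+1}=h_j(j^2-n^{-2})/((j+1)(j+1/2))$. Therefore
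\begin{equation}
\label{eq:h}
h_j\ge0,\qquad\sum_jh_j=h(1)\le\frac{\pi^2}4,\qquad h(y_n(x))=n^2x\ \text{ whenever }n^2x\le1.
\end{equation}

\begin{lem}
\label{lem:rare}
Let $\A$ have outputs in $[0,M]$ and mean $\mu$, and let $\tau M\ge1$. Then $O(\sqrt{\tau M})$ uses of $\A$ give a kick by $\mu$ with range $\tau$ and error $6(9\tau\mu)^8$.
\end{lem}

\begin{proof}
By rescaling, assume that $M=1$. Let $n=\lceil2\sqrt\tau\rceil$, so that $4\tau\le n^2\le9\tau$, and put
\[ a(x)=\frac1{n^2}\sum_{j=1}^7h_jy_n(x)^j,\qquad P(z)=(1-z^8)\sum_{j=0}^7\frac{(\ii z)^j}{j!}. \]
By (\ref{eq:h}), $0\le\tau a(x)\le1$ on $[0,1]$, and $0\le\tau(x-a(x))\le(n^2x)^8$ when $n^2x\le1$. By Taylor's theorem, $|P(z)|\le(1-z^8)(1+z^8)\le1$ and $|P(z)-e^{\ii z}|\le2z^8$ for $z\in[0,1]$.

For $t\in[0,\tau]$, the polynomial $P_t(x)=P(t\,a(x))$ therefore has degree $O(n)$ and satisfies
\[ |P_t(x)|\le1,\qquad|P_t(x)-e^{\ii tx}|\le3(n^2x)^8\qquad\text{for }x\in[0,1], \]
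the second bound being trivial when $n^2x>1$. Apply Lemma~\ref{lem:gram} with $G_{t't}=\overline{P_{t'}}P_t$ for $t\ne t'$ and $G_{tt}=1$. This matrix is the sum of a positive semidefinite matrix of rank at most one and a non-negative diagonal matrix.
\end{proof}

The second kick is for the soft truncation $f_s(y)=y/(1+s^2y^2)$. Its remainder $r_s(y)=y-f_s(y)$ satisfies
\begin{equation}
\label{eq:rem}
|r_s(y)|=\frac{s^2|y|^3}{1+s^2y^2}\le\min\{|y|,\ sy^2/2\}.
\end{equation}

\begin{lem}
\label{lem:soft}
Let $s,\delta\in(0,1/2]$, and suppose that $Y=v(\A)$ satisfies $\E[Y^2]\le1$ and $|\E[Y]|\le s/2$. Then $O(s^{-1}\log^4(1/\delta))$ uses of $\A$ give a kick by $\E[f_s(Y)]$ with range $1/s$ and error $\delta$.
\end{lem}

\begin{proof}
Let $\ket\psi=\A\ket0$, and regard $Y$ as a diagonal operator. Following~\cite{ko}, consider the unitary $RC$, where $R=2\proj\psi-I$ and $C=(I+\ii Y)(I-\ii Y)^{-1}$. Applying it takes two uses. Put
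\[ z=\frac{1-s}{1+s},\qquad\ket\xi=(I-zRC)^{-1}\ket\psi,\qquad\kappa=2\ip\psi\xi-1,\qquad q=s\kappa. \]
Taking the inner product of $(I-zRC)\ket\xi=\ket\psi$ with $\ket\psi$ gives $\bracket\psi{(I-zC)}\xi=1$. Expanding $R$ in the same equation then gives $(I+zC)\ket\xi=\kappa\ket\psi$. Combining the two, we have $\kappa\bracket\psi{(I-zC)(I+zC)^{-1}}\psi=1$, that is,
\begin{equation}
\label{eq:resolvent}
\frac1q=\frac1s\,\E\Big[\frac{s-\ii Y}{1-\ii sY}\Big]=\alpha-\ii\beta,\qquad
\alpha=\E\Big[\frac{1+Y^2}{1+s^2Y^2}\Big],\quad\beta=\frac{1-s^2}s\,\E[f_s(Y)].
\end{equation}
Here $1\le\alpha\le2$, and $|\beta|\le1$ by (\ref{eq:rem}). Consequently
\[ |1-q|^2=1-\frac{2\alpha-1}{\alpha^2+\beta^2}\le\frac12, \]
so $1/q=\sum_{j\ge0}(1-q)^j$. We use this series to build a bounded sampler with mean close to $\E[f_s(Y)]$.

Expanding the definition of $\ket\xi$ shows that $q$ is the expectation of $\bracket\psi{(RC)^n}\psi$ for a random integer $n$, which equals 0 with probability $s$ and equals $j\ge1$ with probability $2sz^j$. Let $J$ be a sufficiently large integer. Draw $n$ and output 0 if $n>J/s$, which happens with probability at most $2e^{-2J}$. Otherwise use two Hadamard tests to output an element of $\{\pm1\pm\ii\}$ with expectation $\bracket\psi{(RC)^n}\psi$.

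Let $g$ be 1 minus the average of $J$ such outputs, replaced with 0 if its modulus exceeds 1. As $|1-q|\le1/\sqrt2$, Hoeffding's inequality bounds the probability of replacement by $e^{-\Omega(J)}$. So $|g|\le1$ and $|\E[g]-(1-q)|\le e^{-\Omega(J)}$. Take independent copies $g_1,\dots,g_J$ and set
\[ Z=-\frac s{1-s^2}\,\im\sum_{j=1}^Jg_1\cdots g_j. \]
Then $|Z|\le2sJ$, and (\ref{eq:resolvent}) gives $|\E[Z]-\E[f_s(Y)]|\le se^{-\Omega(J)}$. Producing $Z$ takes $O(J^3/s)$ uses of $\A$.

Finally, apply Lemma~\ref{lem:bounded} to the sampler with output $1/2+Z/(4sJ)$, with range $4J$ and $k=44J$. After rescaling and subtracting a known amount, this is a kick by $\E[f_s(Y)]$ with range $1/s$ and error $e^{-\Omega(J)}$. It suffices to take $J=O(\log1/\delta)$.
\end{proof}

\subsection{Estimating the sum with bounded variance}

We can now state the main algorithm. It depends on a small universal constant $\gamma>0$, which is chosen in the proof.

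\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Algorithm 1: estimating a sum of means with bounded variance.}

{\bf Input:} samplers $\A_i$ with $\Var(v(\A_i))\le\sigma_i^2$ and costs $c_i$, and an accuracy $\epsilon\le\min_i\sigma_i$.
\begin{enumerate}
\item Set $\tau=71/\epsilon$ and, for each $i$,
\[ \eta_i=\gamma\,(c_i\sigma_i/N_{4/5})^{4/5},\qquad\tau_i=2\sigma_i\tau,\qquad s_i=\eta_i^{1/8}/\tau_i,\qquad M_i=\tau_i/\sqrt{\eta_i}. \]
\item Use Theorem~\ref{thm:ko} to find $m_i$ such that $|m_i-\mu_i|\le\sigma_is_i$, except with probability $\eta_i$. Write $Y_i=(v(\A_i)-m_i)/(2\sigma_i)$.
\item Draw independent numbers $\Lambda_i\ge1$ with $\Pr[\Lambda_i\ge\lambda]=\lambda^{-2}$ for $\lambda\ge1$, and define
\[ b_i(y)=r_{s_i}(y)\,\mathbf 1[|y|\le M_i],\qquad u_i(y)=r_{s_i}(y)\,\frac{y^2}{M_i^2}\,\mathbf 1[M_i<|y|\le\Lambda_iM_i]. \]
\item For each $i$, construct kicks with range $\tau_i$ by the following amounts:
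\begin{enumerate}
\item $\E[f_{s_i}(Y_i)]$, using Lemma~\ref{lem:soft} with $\delta=\eta_i$;
\item $\E[b_i(Y_i)]$, using Lemma~\ref{lem:rare} with $M=M_i$ on its positive and negative parts;
\item $\E[u_i(Y_i)]$, in the same way with $M=\Lambda_i^3M_i$.
\end{enumerate}
Rescale the amounts by $2\sigma_i$, so that the range becomes $\tau$, and add a kick by $m_i$.
\item Combine all these kicks and output the estimate given by Lemma~\ref{lem:read}.
\end{enumerate}
\end{minipage}}
\medskip

\begin{thm}
\label{thm:sum}
If $\Var(v(\A_i))\le\sigma_i^2$ for all $i$ and $\epsilon\le\min_i\sigma_i$, then $\sum_i\mu_i$ can be estimated up to additive error $\epsilon$ at cost $O(N_{4/5}/\epsilon)$.
\end{thm}

\begin{proof}
We first bound the cost of Algorithm 1. Steps 2 and 4(a) use $\A_i$
\[ O(\tau_i\eta_i^{-1/8}\log^4(1/\eta_i))=O(\tau_i\eta_i^{-1/4}) \]
times. Steps 4(b) and 4(c) use it $O(\sqrt{\tau_iM_i}\,\Lambda_i^{3/2})=O(\tau_i\eta_i^{-1/4}\Lambda_i^{3/2})$ times, and $\E[\Lambda_i^{3/2}]=4$. As $\gamma$ is constant, the expected cost is of order
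\[ \frac1\epsilon\sum_ic_i\sigma_i\Big(\frac{c_i\sigma_i}{N_{4/5}}\Big)^{-1/5}=\frac{N_{4/5}}\epsilon. \]
We abort if the cost would exceed 20 times our bound on its expectation. This adds at most $1/20$ to the failure probability.

As $\sum_i\eta_i=\gamma$, step 2 succeeds for all $i$ except with probability $\gamma$. Fix such values $m_i$. Then $|\E[Y_i]|\le s_i/2$ and $\E[Y_i^2]\le1$. Also $s_i\le1/2$ and $\tau_i\le1/s_i$, so Lemma~\ref{lem:soft} applies and kick (a) has error $\eta_i$. By (\ref{eq:rem}), $|b_i|\le M_i$ and $\E|b_i(Y_i)|\le s_i/2$. So kick (b) has error $O((\tau_is_i)^8)=O(\eta_i)$.

For kick (c), we have $|u_i|\le\Lambda_i^3M_i$. Let $\nu_i=\E_{Y_i}|u_i(Y_i)|$, which is a function of $\Lambda_i$. A value $|y|>M_i$ survives the cutoff with probability $M_i^2/y^2$. By Minkowski's inequality,
\begin{equation}
\label{eq:tail}
\E_\Lambda[\nu_i^2]^{1/2}\le\E_{Y_i}\big[\E_\Lambda[u_i(Y_i)^2]^{1/2}\big]\le\frac{\E[Y_i^2]}{M_i}\le\frac{\sqrt{\eta_i}}{\tau_i}.
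\end{equation}
The error of kick (c) is $\min\{2,O((\tau_i\nu_i)^8)\}=O((\tau_i\nu_i)^2)$, which has expectation $O(\eta_i)$. The error $\delta$ of the combined kick therefore satisfies $\E_\Lambda[\delta]=O(\gamma)$, with an implied constant independent of $\gamma$.

The amount of the combined kick is
\[ m=\sum_i\Big(m_i+2\sigma_i\,\E_{Y_i}\big[f_{s_i}(Y_i)+b_i(Y_i)+u_i(Y_i)\big]\Big). \]
For every $y$ we have $f_{s_i}(y)+b_i(y)+\E_\Lambda[u_i(y)]=y$, so $\E_\Lambda[m]=\sum_i\mu_i$. By independence and (\ref{eq:tail}), $\Var_\Lambda(m)\le\sum_i4\sigma_i^2\eta_i/\tau_i^2=\gamma/\tau^2$. Thus $|m-\sum_i\mu_i|\le1/\tau$ except with probability $\gamma$. By Lemma~\ref{lem:read}, the output is within $70/\tau$ of $m$ except with probability $1/20+\E_\Lambda[\sqrt\delta]$. Altogether the error is at most $71/\tau=\epsilon$, except with probability $1/10+O(\sqrt\gamma)$. This is less than $1/3$ for small enough $\gamma$.
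\end{proof}

\subsection{Estimating the product with bounded relative error}

To estimate a product we sum logarithms. We first extend Theorem~\ref{thm:sum} to smooth functions of the means.

\begin{lem}
\label{lem:smooth}
Suppose that each $\A_i$ has variance $O(1)$, and that $\mu_i$ lies in a known closed interval $I_i$. Let $F_i$ be known functions whose first eight derivatives are $O(1)$ on $I_i$. For $\epsilon\le1$, $O(\ell^{5/4}/\epsilon)$ uses suffice to estimate $\sum_iF_i(\mu_i)$ up to additive error $\epsilon$ with probability at least $9/10$.
\end{lem}

\begin{proof}
Let $\eta$ be a small constant times $(\epsilon/\ell)^{1/8}$. By Theorem~\ref{thm:ko}, $O(\ell\log(2\ell)/\eta)=O(\ell^{5/4}/\epsilon)$ uses give points $m_i\in I_i$ such that, with probability at least $19/20$, $|m_i-\mu_i|\le\eta$ for all $i$. Define a new sampler which takes seven independent outputs $v_1,\dots,v_7$ of $\A_i$ and returns
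\[ \sum_{j=0}^7\frac{F_i^{(j)}(m_i)}{j!}\,(v_1-m_i)\cdots(v_j-m_i). \]
Its variance is $O(1)$. Its mean is a Taylor polynomial of $F_i$ evaluated at $\mu_i$, and so is within $O(\eta^8)\le\epsilon/(2\ell)$ of $F_i(\mu_i)$. Apply Theorem~\ref{thm:sum} to the new samplers, with accuracy $\epsilon/2$ and failure probability reduced to $1/20$.
\end{proof}

\begin{thm}
\label{thm:product}
Let $B\ge1$ and $\epsilon\le1$. Suppose that $v(\A_i)\ge0$, $\mu_i>0$ and $\Var(v(\A_i))\le B\mu_i^2$ for all $i$. Then $O(\sqrt B\,\ell^{5/4}/\epsilon)$ uses suffice to estimate $\prod_i\mu_i$ up to relative error $\epsilon$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:ko}, $O(\sqrt B\,\ell\log(2\ell))$ uses give all the means up to relative error $1/2$, with probability at least $9/10$. Divide each output by the estimate of its mean. Each rescaled output $Y$ then has mean $\mu\in[2/3,2]$ and satisfies $\E[Y^2]\le8B$.

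We now replace each sampler with two samplers of constant variance. Let $n$ be the least odd integer with $n\ge\sqrt B$, and put $H=4n^2$. Append a flag which is 1 with probability $\min\{Y/H,1\}$. The overall probability $x$ of the flag satisfies $0<n^2x\le1/2$. Amplitude amplification~\cite{bhmt} with $n$ uses raises this probability to $y=y_n(x)\le1/2$, and preserves the distribution of $Y$ conditioned on the flag.

The first new sampler outputs the amplified flag, and has mean $y$. The second outputs the flag multiplied by $\max\{Y,H\}/n^2$. Since $\min\{Y/H,1\}\max\{Y,H\}=Y$, its mean and second moment are, by (\ref{eq:h}),
\[ \nu=\frac{y\mu}{n^2x}=\frac{y\mu}{h(y)}\in[1/4,2],\qquad\frac y{n^4x}\,\E[Y\max\{Y,H\}]\le\frac{\E[Y^2]+H\mu}{n^2}\le16. \]
We have $\ln\mu=\ln\nu+\ln(h(y)/y)$. The power series $h(y)/y$ has constant term 1 and non-negative coefficients summing to at most $\pi^2/4$. So the first eight derivatives of its logarithm are bounded on $[0,1/2]$, uniformly in $n$. Lemma~\ref{lem:smooth}, applied to the $2\ell$ new samplers, gives the logarithm of the product up to $\epsilon/2$. Each use of a new sampler takes $n=O(\sqrt B)$ uses of an original one.
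\end{proof}

\section{Lower bounds}

Our hard samplers act on one qubit: $\A_i$ is the real rotation by an unknown angle $\vartheta_i$, so that $\A_i\ket0=\cos\vartheta_i\ket0+\sin\vartheta_i\ket1$. We may assume that an estimator stops before exceeding its budget, so that it is defined for all $\vartheta\in\R^\ell$. Given $\theta_i>0$ and a function $f(\vartheta)$, write
\[ \Delta_if=\tfrac14f|_{\vartheta_i=\theta_i}+\tfrac14f|_{\vartheta_i=-\theta_i}-\tfrac12f|_{\vartheta_i=0}. \]

\begin{lem}
\label{lem:poly}
Let $g$ be a bounded function of the record which vanishes whenever $\A_i$ is used more than $K$ times. Then $\E[g\mid\vartheta]$ is a trigonometric polynomial of degree at most $2K$ in $\vartheta_i$. Moreover, any $f$ which is such a polynomial in $\vartheta_i$ satisfies $|\Delta_if|\le K^2\theta_i^2\sup|f|$.
\end{lem}

\begin{proof}
The matrix entries of one use have degree at most 1 in $\vartheta_i$. So the probability of a record with at most $K$ uses of $\A_i$ has degree at most $2K$, and we sum over records. Bernstein's inequality bounds the second derivative of $f$ in $\vartheta_i$ by $4K^2\sup|f|$, which gives the second claim.
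\end{proof}

\subsection{Bounded variance}

For an angle $\theta_i\in(0,\pi/2]$ to be chosen, set
\begin{equation}
\label{eq:hard}
\phi_i(0)=0,\qquad\phi_i(1)=\sigma_i/\sin\theta_i,\qquad\vartheta_i\in\{0,\theta_i,-\theta_i\}.
\end{equation}
The variance of $\A_i$ is at most $\sigma_i^2$. Its mean is 0 if $\vartheta_i=0$, and $\sigma_i\sin\theta_i$ otherwise.

\begin{thm}
\label{thm:lower}
Let $\epsilon\le\min_i\sigma_i/30$. Any estimator which approximates $\sum_i\mu_i$ up to additive error $\epsilon$ whenever $\Var(v(\A_i))\le\sigma_i^2$ for all $i$ has cost $\Omega(N_{4/5}/\epsilon)$.
\end{thm}

\begin{proof}
Let $w_i=(c_i\sigma_i/N_{4/5})^{4/5}$, so that $\sum_iw_i=1$. Use the samplers (\ref{eq:hard}) with $\sin\theta_i=30\epsilon\sqrt{w_i}/\sigma_i$. Then $\theta_i\le48\epsilon\sqrt{w_i}/\sigma_i$. Choose the angles independently, with $\vartheta_i$ equal to $0$, $\theta_i$, $-\theta_i$ with probabilities $1/2$, $1/4$, $1/4$. Let $\chi_i=-1$ if $\vartheta_i=0$ and $\chi_i=1$ otherwise. The $\chi_i$ are independent uniform signs, and $\E_{\vartheta_i}[\chi_if]=\Delta_if$ for every $f$. For a known number $S_0$,
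\[ \sum_i\mu_i=S_0+15\epsilon W,\qquad W=\sum_i\sqrt{w_i}\,\chi_i. \]

We first show that a successful estimator is correlated with $W$. Let $g$ be the sign of its answer minus $S_0$. If $|W|>1/15$, then $g=\sgn W$ with probability at least $2/3$, so $\E[gW\mid\vartheta]\ge|W|/3$. Otherwise $\E[gW\mid\vartheta]\ge-|W|\ge|W|/3-4/45$. As $\E[W^2]=1$ and $\E[W^4]\le3$, H\"older's inequality gives $\E|W|\ge1/\sqrt3$. Hence
\begin{equation}
\label{eq:corr}
\E[gW]\ge\frac1{3\sqrt3}-\frac4{45}>\frac1{10}.
\end{equation}

Now put $\gamma=10^{-3}$, and suppose that the cost is at most $\gamma^{3/2}N_{4/5}/(48\epsilon)$. Define $K_i>0$ by $K_i^2\theta_i^2=\gamma\sqrt{w_i}$, and let $L_i$ be the indicator that $\A_i$ is used at most $K_i$ times. We have
\[ c_iK_i\ge\frac{\sqrt\gamma\,c_i\sigma_iw_i^{-1/4}}{48\epsilon}=\frac{\sqrt\gamma\,N_{4/5}}{48\epsilon}\,w_i, \]
so on every run
\begin{equation}
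\label{eq:heavy}
\sum_iw_i(1-L_i)\le\gamma.
\end{equation}
Let $U=\sum_i\sqrt{w_i}\,L_i\chi_i$ be the contribution to $W$ of the lightly used samplers. Lemma~\ref{lem:poly}, applied to $gL_i$, gives $|\E[gL_i\chi_i]|\le\gamma\sqrt{w_i}$. Therefore $|\E[gU]|\le\gamma$.

It remains to show that $U$ is close to $W$. This does not follow from (\ref{eq:heavy}) alone, because the $L_i$ can be correlated with the signs. For $i\ne j$, let $f=\E[L_iL_j\mid\vartheta]$. By Lemma~\ref{lem:poly}, $\Delta_if$ is bounded by $\gamma\sqrt{w_i}$ and has degree at most $2K_j$ in $\vartheta_j$. A second application gives $|\E[L_iL_j\chi_i\chi_j]|\le\gamma^2\sqrt{w_iw_j}$. Thus
\[ \E[U^2]\le\sum_iw_i+\gamma^2\sum_{i\ne j}w_iw_j\le1+\gamma^2. \]
Next let $W_{-i}=W-\sqrt{w_i}\chi_i$. Conditioned on all the angles other than $\vartheta_i$, this is constant, while the expectation of $L_i\chi_i$ has modulus at most $\gamma\sqrt{w_i}$. Using $\E|W_{-i}|\le1$ and (\ref{eq:heavy}),
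\[ \E[UW]=\sum_iw_i\,\E[L_i]+\sum_i\sqrt{w_i}\,\E[L_i\chi_iW_{-i}]\ge1-2\gamma. \]
It follows that $\E[(W-U)^2]\le4\gamma+\gamma^2\le5\gamma$. So $\E[gW]\le\gamma+\sqrt{5\gamma}<1/10$, contradicting (\ref{eq:corr}).
\end{proof}

The theorem also holds for classical randomised samplers whose seeds can be queried in superposition. Let $\A_i$ read a uniformly random bit of an oracle string of length $n_i=\lfloor1/\sin^2\theta_i\rfloor$, and output this bit multiplied by $n_i\sigma_i\sin\theta_i$. The string is zero if $\chi_i=-1$, and has a single 1 in a random position otherwise. In place of Lemma~\ref{lem:poly}, symmetrisation~\cite{beals} produces a polynomial $p$ of degree $d\le2K$ in the Hamming weight. If $|p|\le1$ on $\{0,\dots,n_i\}$, Markov's inequality for polynomials gives $|p(1)-p(0)|\le4d^2/n_i$, as in~\cite{ns}. This is the bound of Lemma~\ref{lem:poly} with an extra factor of 16, so only the constants in the proof change.

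\begin{cor}
\label{cor:product}
For $B\ge1$ and $\epsilon\le1/100$, the task in Theorem~\ref{thm:product} requires $\Omega(\sqrt B\,\ell^{5/4}/\epsilon)$ uses.
\end{cor}

\begin{proof}
Take the instances from the proof of Theorem~\ref{thm:lower} with $c_i=1$, $\sigma_i=\sqrt B$ and accuracy $3\epsilon$, and add 1 to every output. Each mean is now 1 or $1+a$, where $a=90\epsilon/\sqrt\ell\le1$. The relative variances are at most $B$, and
\[ \sum_i(\mu_i-1)=\frac a{\ln(1+a)}\,\ln\prod_i\mu_i. \]
An estimate of the product with relative error $\epsilon$ thus gives the sum up to $2\epsilon/\ln2\le3\epsilon$.
\end{proof}

\subsection{Fixed budgets and separate estimates}

Algorithm 1 chooses at random how often to use each sampler, and it carries a quantum register from one sampler to the next. Both features are needed to improve on the exponent of~\cite{ch}.

\begin{prop}
\label{prop:restricted}
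Consider an estimator for the task in Theorem~\ref{thm:lower}.
\begin{enumerate}
\item If there are integers $k_i$ such that every run uses $\A_i$ at most $k_i$ times, then $\sum_ic_ik_i\ge N_{2/3}/(10\epsilon)$.
\item If it retains only classical information whenever it switches between samplers, then its cost is $\Omega(N_{2/3}/\epsilon)$.
\end{enumerate}
\end{prop}

\begin{proof}
For the first part, each $k_i\ge1$, as the means are unrestricted. Let $\rho^2=\sum_i\sigma_i^2/k_i^2$, and use (\ref{eq:hard}) with $\theta_i=\sigma_i/(3k_i^2\rho)\le1/3$. Start from $\vartheta=0$, and replace the angles one at a time with uniformly random values $\pm\theta_i$. By Lemma~\ref{lem:poly}, the expectation of any $\pm1$-valued function of the record changes by at most $2\sum_ik_i^2\theta_i^2=2/9$. So the two cases cannot be distinguished with probability $2/3$. Their sums differ by $\sum_i\sigma_i\sin\theta_i\ge\rho/5$, and hence $\rho\le10\epsilon$. H\"older's inequality gives $N_{2/3}\le\rho\sum_ic_ik_i$.

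For the second part, follow the proof of Theorem~\ref{thm:lower} with $w_i=(c_i\sigma_i/N_{2/3})^{2/3}$ and $K_i^2\theta_i^2=\gamma$. If the cost is at most $\gamma^{3/2}N_{2/3}/(48\epsilon)$, both (\ref{eq:corr}) and (\ref{eq:heavy}) still hold. Let $\overline\chi_i$ and $\overline W$ denote expectations conditioned on the record. Lemma~\ref{lem:poly}, applied to $L_i\sgn\overline\chi_i$, gives $\E[L_i|\overline\chi_i|]\le\gamma$. The probability of a record is now a product of factors which each depend on at most one angle, so the $\chi_i$ are independent given the record. By the law of total variance,
\[ \E[\overline W^2]=1-\sum_iw_i\,\E[1-\overline\chi_i^2]=\sum_iw_i\,\E[\overline\chi_i^2]\le2\gamma. \]
Then $\E[gW]=\E[g\overline W]\le\sqrt{2\gamma}$, contradicting (\ref{eq:corr}).
\end{proof}

\subsection{Bounded output values}

We finish by showing that Theorem~\ref{thm:bounded} is optimal for every $k$ and $\ell$.

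\begin{thm}
\label{thm:boundedlower}
Suppose that an estimator uses each of $\ell$ samplers at most $k\ge1$ times, and approximates $\sum_i\mu_i$ up to additive error $\epsilon$ whenever all outputs lie in $[0,1]$. Then $\epsilon=\Omega(\ell^{1/(k+1)}/k)$.
\end{thm}

\begin{proof}
For $\ell\le48$ this follows from the bound $\epsilon=\Omega(1/k)$ for one sampler~\cite{nw}, so assume that $\ell>48$. Use rotations with $\phi_i(b)=b$, so that $\mu_i=\sin^2\vartheta_i$. Let $\widetilde S$ be the estimator's answer, and fix $0<\tau\le1/(2\epsilon)$.

Average $\E[e^{\ii\tau\widetilde S}\mid\vartheta]$ over the four angles $\pm\vartheta_i$, $\pi\pm\vartheta_i$ for each $i$. In each angle the result is even and $\pi$-periodic, and by Lemma~\ref{lem:poly} it has degree at most $2k$. It is therefore a polynomial $F(\mu)$ of degree at most $k$ in each $\mu_i$. Put $\Phi(\mu)=F(\mu)e^{-\ii\tau\sum_i\mu_i}$. The accuracy of the estimator implies that, on $[0,1]^\ell$,
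\begin{equation}
\label{eq:Phi}
|\Phi|\le1,\qquad\re\Phi\ge\tfrac23\cos\tfrac12-\tfrac13\ge\tfrac14.
\end{equation}

For $j=0,\dots,k+1$, let
\[ x_j=\frac j{k+1},\qquad b_j=2^{-(k+1)}\binom{k+1}j,\qquad\lambda_j=(-1)^jb_je^{\ii\tau x_j}. \]
A finite difference of order $k+1$ annihilates polynomials of degree $k$. So, in any one coordinate and with the others fixed,
\begin{equation}
\label{eq:annihilate}
\sum_j\lambda_j\,\Phi(\dots,x_j,\dots)=0.
\end{equation}
On the other hand, $\eta=\sum_j\lambda_j$ has modulus $|\sin(\tau/(2k+2))|^{k+1}$.

For $(u,v)\in[0,1]^2$, define positive weights $m_j=2b_j+u\re\lambda_j+v\im\lambda_j$, and set
\[ Z=\sum_jm_j\le4,\qquad H=\sum_{j_1,\dots,j_\ell}m_{j_1}\cdots m_{j_\ell}\,\Phi(x_{j_1},\dots,x_{j_\ell}). \]
Let $D=\partial_u+\ii\partial_v$. Then $Dm_j=\lambda_j$, so $DZ=\eta$, and $DH=0$ by (\ref{eq:annihilate}). The ratio $H/Z^\ell$ is a convex combination of values of $\Phi$. By (\ref{eq:Phi}), its principal logarithm is smooth and has modulus at most 3. We have
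\[ D\log(H/Z^\ell)=-\ell\eta/Z. \]
Integrate this over the unit square. The left side gives boundary terms of total modulus at most 12, and the right side gives modulus at least $\ell|\eta|/4$. Hence
\[ \ell\,\Big|\sin\frac\tau{2k+2}\Big|^{k+1}\le48\qquad\text{for all }0<\tau\le\frac1{2\epsilon}. \]
This fails at $\tau=\pi(k+1)$, so $1/(2\epsilon)<\pi(k+1)$. Taking $\tau=1/(2\epsilon)$ and using $\sin x\ge2x/\pi$ on $[0,\pi/2]$, we obtain
\[ \epsilon\ge\frac{(\ell/48)^{1/(k+1)}}{2\pi(k+1)}. \qedhere \]
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem{an} D.~An, N.~Linden, J.-P.~Liu, A.~Montanaro, C.~Shao and J.~Wang. Quantum-accelerated multilevel Monte Carlo methods for stochastic differential equations in mathematical finance. \emph{Quantum}, 5:481, 2021.

\bibitem{beals} R.~Beals, H.~Buhrman, R.~Cleve, M.~Mosca and R.~de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 48(4), 2001.

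\bibitem{bhmt} G.~Brassard, P.~H{\o}yer, M.~Mosca and A.~Tapp. Quantum amplitude amplification and estimation. \emph{Contemporary Mathematics}, 305, 2002.

\bibitem{cag} A.~Cornelissen, S.~Apers and S.~Gribling. Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217, 2026.

\bibitem{ch} A.~Cornelissen and Y.~Hamoudi. A sublinear-time quantum algorithm for approximating partition functions. In \emph{Proc. SODA}, 2023. arXiv:2207.08643.

\bibitem{dr} M.~Dritschel and J.~Rovnyak. The operator Fej\'er--Riesz theorem. In \emph{A Glimpse at Hilbert Space Operators}. Birkh\"auser, 2010.

\bibitem{df} M.~Dyer and A.~Frieze. Computing the volume of convex bodies: a case where randomness provably helps. \emph{Proc. Symposia in Applied Mathematics}, 44, 1991.

\bibitem{giles} M.~Giles. Multilevel Monte Carlo methods. \emph{Acta Numerica}, 24, 2015.

\bibitem{gaw} A.~Gily\'en, S.~Arunachalam and N.~Wiebe. Optimizing quantum optimization algorithms via faster quantum gradient computation. In \emph{Proc. SODA}, 2019.

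\bibitem{gslw} A.~Gily\'en, Y.~Su, G.~H.~Low and N.~Wiebe. Quantum singular value transformation and beyond. In \emph{Proc. STOC}, 2019.

\bibitem{hm} Y.~Hamoudi and F.~Magniez. Quantum Chebyshev's inequality and applications. In \emph{Proc. ICALP}, 2019.

\bibitem{ko} R.~Kothari and R.~O'Donnell. Mean estimation when you have the source code; or, quantum Monte Carlo methods. In \emph{Proc. SODA}, 2023. arXiv:2208.07544.

\bibitem{lc} G.~H.~Low and I.~Chuang. Hamiltonian simulation by uniform spectral amplification. arXiv:1707.05391, 2017.

\bibitem{montanaro} A.~Montanaro. Quantum speedup of Monte Carlo methods. \emph{Proc. R. Soc. A}, 471:20150301, 2015. arXiv:1504.06987.

\bibitem{nw} A.~Nayak and F.~Wu. The quantum query complexity of approximating the median and related statistics. In \emph{Proc. STOC}, 1999.

\bibitem{neyman} J.~Neyman. On the two different aspects of the representative method. \emph{J. Royal Statistical Society}, 97(4), 1934.

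\bibitem{ns} N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 1994.

\bibitem{os} R.~O'Donnell and R.~Servedio. Learning monotone decision trees in polynomial time. \emph{SIAM J. Comput.}, 37(3), 2007.

\bibitem{owy} K.~Oshio, K.~Wada and N.~Yamamoto. Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit. arXiv:2508.06121, 2025.

\bibitem{pkd} T.~Proctor, P.~Knott and J.~Dunningham. Networked quantum sensing. arXiv:1702.04271, 2017.

\bibitem{qian} K.~Qian, Z.~Eldredge, W.~Ge, G.~Pagano, C.~Monroe, J.~V.~Porto and A.~Gorshkov. Heisenberg-scaling measurement protocol for analytic functions with quantum sensor networks. arXiv:1901.09042, 2019.

\bibitem{rg} C.-H.~Rhee and P.~Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Operations Research}, 63(5), 2015.

\bibitem{wsfs} Y.~Wang, D.~Stilck Fran\c{c}a and S.~Slezak. Improved adaptive estimation of quantum partition functions with Heisenberg scaling. arXiv:2610.06197, 2026.

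\bibitem{zhang} R.~Zhang. Improved upper and lower bounds for quantum convex-body volume estimation. arXiv:2610.04987, 2026.

\end{thebibliography}

\end{document}
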